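\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gd}{\hat{\mathcal{G}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp discretization bounds in SPT]{Sharp discretization bounds for functional portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
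We study the finite dimensional program of Campbell and Wong for optimizing rank-based portfolios of $n$ stocks over $\beta$-smooth exponentially concave generating functions. They bounded its error by $O(\delta^{\alpha})$, for each $\alpha<1$, on sufficiently fine and almost uniform partitions of mesh $\delta$, with constants exponential in $\sqrt\beta$. For the growth rate objective we prove the bound $4\beta\delta/n$ for every partition and every input measure. Versions of this bound allow a diversity weight, Lipschitz convex regularizations and the monotone weight constraint. We then adapt the partition to the data, for the unconstrained problem. Let $L=\log(1+\sqrt\beta/n)$ and let the number $d$ of nodes exceed a universal multiple of $1+L$. For every input measure, solving the program $O(\log d)$ times yields a portfolio whose growth rate is optimal up to $O(L/d)$. If relative returns are bounded by $\sigma\le1/2$ and the partition is chosen from the law of the capital distribution, the minimax error in the growth rate has exact order $\sigma L/d$ for $n\ge5$ and $\beta\ge1$. Partitions fixed in advance have worst-case error of order at least $\sigma\beta/(nd)$ when $n\ge3$ and $d$ is large.
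\end{abstract}

\keywords{stochastic portfolio theory, functionally generated portfolio, exponentially concave function, discretization error, adaptive partition, minimax rate}
\maketitle

\section{Introduction}\label{sec:intro}
In stochastic portfolio theory (SPT), developed by Fernholz \cite{F02}, a function of the market weights generates a trading strategy whose performance relative to the market can be computed path by path. In discrete time the natural generating functions are the exponentially concave ones \cite{PW16}, and choosing among them is an infinite dimensional optimization problem. It has been approached through shape-constrained estimation \cite{W15}, universal portfolios \cite{CSW19} and robust asymptotic growth \cite{IL22}. More recent work parameterizes the portfolio by signatures \cite{CM23} or the generating function by a neural network \cite{MP25}.

Campbell and Wong \cite{CW} obtained a tractable convex problem by taking generating functions $\frac1n\sum_{k=1}^n\ell(p_k)$, where $e^\ell$ is concave on $[0,1]$ and $\ell'$ is $\beta$-Lipschitz. They solve it by restricting $\ell$ to a partition of mesh $\delta$. Write $J$ and $\hat J$ for the optimal values of the original and the discretized problem. Their consistency theorem \cite[Theorem 4.7]{CW} gives, for each $0<\alpha<1$ and all sufficiently small $\delta$,
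\begin{equation}\label{eqn:CW}
|J-\hat J|\le K\delta^\alpha .
\end{equation}
It assumes that the cell lengths agree up to $O(\delta^3)$ and that there is no regularization and no additional constraint. Its proof requires $\delta^\alpha$ to be at most of order $e^{-\sqrt\beta/2}$, and the constant $K$ contains the factor $e^{2\sqrt\beta}$. The same paper recommends non-uniform partitions and works with values such as $n=100$ and $\beta=10^8$, so \eqref{eqn:CW} does not reach the regime in which the program is used. We know of no later improvement of this estimate.

In this paper we leave the discretized problem unchanged and find the order of its error. We describe the results here for the growth rate objective. For every partition and every input measure we prove
\begin{equation}\label{eqn:intro1}
|J-\hat J|\le \frac{4\beta\delta}{n}.
\end{equation}
With an explicit change of constant, this bound also covers the diversity weight, the three regularizations and the monotone weight constraint proposed in \cite{CW}. For partitions fixed in advance it is optimal up to a universal factor, provided that $n\ge3$ and the number $d$ of nodes is large. Partitions that depend on the data do much better. For the unconstrained problem and every input measure, an explicit refinement procedure achieves
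\begin{equation}\label{eqn:intro2}
|J-\hat J|\le K\,\frac{L}{d},\qquad L:=\log\Big(1+\frac{\sqrt\beta}{n}\Big),
\end{equation}
where $K$ is universal and $d$ exceeds a universal multiple of $1+L$. For the parameters above, $L<4.7$. If relative returns are bounded by $\sigma\le1/2$, one partition built from the law of the capital distribution gives error $O(\sigma L/d)$. We prove a matching lower bound for such partitions when $n\ge5$ and $\beta\ge1$. Each upper bound comes with an admissible generating function that is optimal to the same order.

As in \cite{CW}, we compare the two feasible sets in both directions, and the passage from functions to vectors is taken from there. The converse is harder, because discretized inequalities need not be interpolation conditions (compare \cite{THG17}). We treat it with a maximum of finitely many extremal functions. This adapts the idea of McShane's extension formula \cite{M34}; extremal interpolants for other univariate classes are studied in \cite{RBHG25}. We also use three classical devices: mixing with a safe portfolio to control the logarithm \cite{HSSW98}, equidistributing a mesh \cite{D98}, and the first order condition for log-optimality \cite[Chapter 16]{CT06}.

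Section \ref{sec:prelim} recalls the two optimization problems. Section \ref{sec:error} treats arbitrary partitions and Section \ref{sec:adapted} treats partitions adapted to the data. The main upper bounds are Theorems \ref{thm:any}, \ref{thm:balanced} and \ref{thm:adaptive}. The lower bounds are Proposition \ref{prop:fixed} and Theorem \ref{thm:lower} in Section \ref{sec:lower}. Section \ref{sec:conclusion} lists what remains open, and the Appendix contains the proofs of the auxiliary results.

\section{Rank-based portfolios and the discretized problem}\label{sec:prelim}

\subsection{The optimization problem}
Fix $n\ge2$ and $\beta>0$. Let $\Delta_n$ be the open unit simplex and let $\Delta_{n,\ge}$ consist of its points with non-increasing coordinates. An \emph{observation} is a pair $(\bu,\bv)\in\Delta_{n,\ge}\times\Delta_n$, where $\bu$ is the capital distribution and $v_k$ is the next market weight of the stock now at rank $k$. An \emph{input measure} is a Borel probability measure $\gamma$ on the observations. (In \cite{CW} the vector $\bv$ is replaced by a normalized return vector. This is a bijective change of variables.)

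Let $\mathcal E_\beta$ be the set of $\ell\in C^1([0,1])$ such that $e^\ell$ is concave, $\ell'$ is $\beta$-Lipschitz and $\ell(\frac12)=0$. We work with the derivatives, and put $\G=\{\ell':\ell\in\mathcal E_\beta\}$. Let $\mathcal B$ be the set of Borel functions $f:[0,1]\to[-\sqrt\beta,\sqrt\beta]$. It contains $\G$ by Lemma \ref{lem:basic} below. For $f\in\mathcal B$ define
\[
X_f(\bu,\bv)=1+\frac1n\sum_{k=1}^nf(u_k)(v_k-u_k),\qquad
D_f(\bu,\bv)=\frac1n\sum_{k=1}^n\int_{u_k}^{v_k}f(x)\dd x .
\]
Here $D_f$ is the change in diversity. The portfolio generated by a primitive of $f$ has weights $\pi_k=u_kX_f(\bu,\mathbf e_k)$, where $\mathbf e_k$ is the $k$th vertex of the simplex. They sum to one, and $X_f(\bu,\bv)=\sum_k\pi_kv_k/u_k$ is the gross return relative to the market. In particular,
\begin{equation}\label{eqn:longonly}
X_f(\bu,\cdot)\ge0\text{ on }\Delta_n
\quad\Longrightarrow\quad
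X_f(\bu,\bv)\ge m(\bu,\bv):=\min_k\frac{v_k}{u_k}\in(0,1].
\end{equation}

The following condition on the regularization is in force throughout.

\begin{assumption}\label{ass:R}
The function $R:\mathcal B\to\mathbb R$ is convex, $R(0)=0$, and there is a finite measure $\nu_R$ on $[0,1]$ such that $|R(f)-R(\tilde f)|\le\int|f-\tilde f|\dd\nu_R$ for $f,\tilde f\in\mathcal B$.
\end{assumption}

The normalization $R(0)=0$ does not affect $J-\hat J$. The regularizations in \cite[Examples 3.3--3.5]{CW} are integrals of squares of bounded affine expressions in the values of $f$, and satisfy the assumption once normalized. For instance, for $R(f)=\int_0^1f^2\dd x$ we may take $\nu_R=2\sqrt\beta\dd x$.

Given $\eta_0\in\mathbb R$ and $\lambda\ge0$, let
\[
\Psi(f)=\int\log X_f\dd\gamma+F(f),\qquad F(f)=\eta_0\int D_f\dd\gamma-\lambda R(f),
\]
where $\log t=-\infty$ for $t\le0$. The functional $\Psi$ is concave on $\mathcal B$ and $\Psi(0)=0$. We call the case $\eta_0=0$, $R\equiv0$ the \emph{growth rate objective}.

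\begin{problem}[Portfolio optimization]\label{prob:main}
Compute $J=\max_{g\in\G}\Psi(g)$.
\end{problem}

This is \cite[Problem 3.2]{CW} without a constraint set, after division by the positive weight $\eta_1$ of the logarithmic term.

\subsection{Discretizing the problem}
A \emph{partition} is a set of nodes $0=x_1<\dots<x_d=1$ that contains $\frac12$. Its \emph{cells} are the closed intervals $I_i=[x_i,x_{i+1}]$, of lengths $\delta_i$. We put
\[
\delta=\max_i\delta_i,\qquad \delta_*=\max\{\delta_1,\delta_{d-1}\}.
\]
A vector $(\ell_i)_{i=1}^d$ that vanishes at the node $\frac12$ is determined by its slopes $s_i=(\ell_{i+1}-\ell_i)/\delta_i$. We identify it with the step function $s$ that equals $s_i$ inside $I_i$. At each node, $s$ takes the value of an adjacent cell according to any fixed convention.

\begin{problem}[Discretized problem {\cite[Problem 4.1]{CW}}]\label{prob:disc}
Compute $\hat J=\max_{s\in\Gd}\Psi(s)$, where $\Gd$ is defined by the following constraints.
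\begin{enumerate}
\item[(D1)] The piecewise affine interpolant $\phi$ of the points $(x_i,e^{\ell_i})$ is concave.
\item[(D2)] $s_i-s_{i+1}\le\frac\beta2(\delta_i+\delta_{i+1})$ for $1\le i\le d-2$.
\item[(D3)] $s_1^2\le\beta$ and $s_{d-1}^2\le\beta$.
\end{enumerate}
\end{problem}

The $s_i$ are chord slopes of the concave function $\log\phi$. Hence they are non-increasing, and $\Gd\subset\mathcal B$. Both $\G$ and $\Gd$ are convex, contain $0$ and are compact in the uniform norm (see \cite[Sections 2.3 and 4.1]{CW}). By Fatou's lemma $\Psi$ is upper semicontinuous, so both maxima are attained. We write $g^*$ and $\hat s$ for maximizers.

\subsection{Derivatives of $\beta$-smooth generating functions}
Let $q(y)=y^2\wedge\beta$, and let $(\Phi_t)_{t\in\mathbb R}$ be the flow of the equation $y'=-q(y)$. It is globally defined because $q$ is Lipschitz. The value $\Phi_t(y)$ is increasing in $y$ and non-increasing in $t$. Let $\mathcal K$ be the set of Lipschitz functions $g$ on $[0,1]$ with $-\beta\le g'\le-q(g)$ almost everywhere. With $a=\beta^{-1/2}$, define
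\[
b_+(x)=\frac1{a+x},\qquad b_-(x)=\frac{-1}{a+1-x},\qquad B=b_+\vee(-b_-),\qquad w=n+B .
\]
The term $F$ will enter our estimates through the measure
\[
\nu_F=\lambda\nu_R+\frac{|\eta_0|}n\sum_{k=1}^n\int\mathrm{Leb}|_{[u_k\wedge v_k,\,u_k\vee v_k]}\dd\gamma
\]
and the number $A=\int w\dd\nu_F$. By construction,
\begin{equation}\label{eqn:F}
|F(f)-F(\tilde f)|\le\int|f-\tilde f|\dd\nu_F,\qquad f,\tilde f\in\mathcal B .
\end{equation}
For the growth rate objective we take $\nu_R=0$, so that $A=0$. The next lemma is proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\mathcal K$ is closed under finite maxima and minima. The set $\G$ equals $\mathcal K\cap\mathcal B$, and consists of the Lipschitz functions with $-\beta\le g'\le-g^2$ almost everywhere.
\item[(ii)] If $g\in\mathcal K$ and $x\le y$, then $g(y)\le\Phi_{y-x}(g(x))$.
\item[(iii)] We have $b_\pm\in\G$, and $b_-\le g\le b_+$ for all $g\in\G$.
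\item[(iv)] If $g\in\G$, then $X_g\ge a/(1+a)$ and $\frac1n\sum_k|g(u_k)||v_k-u_k|\le1+X_g$.
\item[(v)] For every input measure, $A\le2|\eta_0|(1+L)+\lambda\int w\dd\nu_R$.
\end{enumerate}
\end{lemma}

\section{Analysis of discretization error}\label{sec:error}

\subsection{Matching the feasible sets}
All our upper bounds rest on the following relation between a function and a step function.

\begin{definition}
We say that $g\in\G$ and $s\in\Gd$ are \emph{matched} if
\[
g(x_{i+1})-\beta\delta_*\le s_i\le g(x_i)+\beta\delta_*,\qquad 1\le i\le d-1 .
\]
\end{definition}

Since $g$ is non-increasing and $\beta$-Lipschitz, a matched pair satisfies
\begin{equation}\label{eqn:local}
|g(x)-s_i|\le g(x_i)-g(x_{i+1})+\beta\delta_*\le2\beta\delta,\qquad x\in I_i .
\end{equation}
For $g\in\G$ let $\Av g$ be the step function formed by the averages of $g$ over the cells. For $s\in\Gd$ define
\begin{equation}\label{eqn:S}
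\psi_i(x)=\begin{cases}\Phi_{x-x_i}(s_i),&x\le x_i,\\ s_i-\beta(x-x_i),&x\ge x_i,\end{cases}
\qquad
\Sm s=\Big(b_-\vee\max_{1\le i\le d-1}\psi_i\Big)\wedge b_+ .
\end{equation}
Thus $\psi_i$ is the smallest element of $\mathcal K$ whose graph contains $(x_i,s_i)$. The following proposition is our main technical result, and is proved in Appendix \ref{app:match}. Its first part is essentially \cite[Lemma 4.3]{CW}.

\begin{proposition}\label{prop:match}
Consider any partition.
\begin{enumerate}
\item[(i)] If $g\in\G$, then $\Av g\in\Gd$, the pair $(g,\Av g)$ is matched, and $\|g-\Av g\|_\infty\le\beta\delta/2$.
\item[(ii)] If $s\in\Gd$, then $\Sm s\in\G$ and the pair $(\Sm s,s)$ is matched.
\end{enumerate}
\end{proposition}

The monotone weight constraint of \cite[Lemma 3.7]{CW} requires $xg(x)$ to be non-decreasing. Let $\G^{\uparrow}$ be the set of such $g\in\G$. To discretize the constraint, put $\bar x_1=0$ and $\bar x_i=\delta_i/\log(x_{i+1}/x_i)\in I_i$ for $i\ge2$. Let $\Gd^\uparrow$ be the set of $s\in\Gd$ for which $\bar x_is_i$ is non-decreasing in $i$. Both sets are convex and compact, and contain $0$. The next result is proved in Appendix \ref{app:mono}.

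\begin{lemma}\label{lem:mono}
If $g\in\G^\uparrow$ then $\Av g\in\Gd^\uparrow$. If $s\in\Gd^\uparrow$, then the function
\[
\Sm^\uparrow s(x)=\frac1x\max_{0\le z\le x}z\,\Sm s(z),
\]
extended continuously to $x=0$, belongs to $\G^\uparrow$ and satisfies $\|\Sm^\uparrow s-s\|_\infty\le4\beta\delta$.
\end{lemma}

\subsection{Arbitrary partitions}
Returns can be close to zero, so a Lipschitz estimate for the logarithm would be costly. Moving a small part of the capital into the market portfolio avoids it. We use the identity
\begin{equation}\label{eqn:shrink}
X_{cf}=c\,(X_f+t)\qquad\text{for }c=(1+t)^{-1},\ t\ge0 .
\end{equation}

\begin{lemma}\label{lem:shrink}
Let $f,\tilde f\in\mathcal B$, with at least one of them in $\G$. If $\|f-\tilde f\|_\infty\le nt/2$ and $c=(1+t)^{-1}$, then $\Psi(c\tilde f)\ge\Psi(f)-(1+A)t$.
\end{lemma}

\begin{proof}
Since $\|\bu-\bv\|_1\le2$, we have $|X_f-X_{\tilde f}|\le t$. By \eqref{eqn:shrink}, $X_{c\tilde f}\ge cX_f$, and so $\log X_{c\tilde f}\ge\log X_f-t$. Next,
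\[
c\tilde f-f=(\tilde f-f)-(1-c)\tilde f=c(\tilde f-f)-(1-c)f .
\]
One of $|f|$, $|\tilde f|$ is bounded by $B$, and $1-c\le t$. Hence $|c\tilde f-f|\le nt/2+tB\le tw$, and \eqref{eqn:F} gives $F(c\tilde f)\ge F(f)-At$.
\end{proof}

\begin{theorem}\label{thm:any}
Under Assumption \ref{ass:R}, for every input measure and every partition,
\[
-(1+A)\frac{\beta\delta}n\le\hat J-J\le4(1+A)\frac{\beta\delta}n .
\]
The function $g=(1+4\beta\delta/n)^{-1}\Sm\hat s$ belongs to $\G$ and satisfies
\[
J-\Psi(g)\le5(1+A)\frac{\beta\delta}n .
\]
The same holds for the problems over $\G^\uparrow$ and $\Gd^\uparrow$, with $\Sm^\uparrow$ in place of $\Sm$ and with $8$ and $9$ in place of $4$ and $5$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:shrink} with $f=g^*$, $\tilde f=\Av g^*$ and $t=\beta\delta/n$, as Proposition \ref{prop:match}(i) allows. Since $c\Av g^*\in\Gd$, we get $\hat J\ge J-(1+A)\beta\delta/n$. By Proposition \ref{prop:match}(ii) and \eqref{eqn:local}, the lemma also applies with $f=\hat s$, $\tilde f=\Sm\hat s$ and $t=4\beta\delta/n$. This gives
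\[
J\ge\Psi(g)\ge\hat J-4(1+A)\frac{\beta\delta}n\ge J-5(1+A)\frac{\beta\delta}n .
\]
For the constrained problems use Lemma \ref{lem:mono}, and take $t=8\beta\delta/n$ in the second step.
\end{proof}

\section{Partitions adapted to the data}\label{sec:adapted}
The first inequality in \eqref{eqn:local} bounds the error on a cell by the decrease of $g$ across that cell. These decreases telescope, so the error cannot be large on many cells at once. We exploit this by giving every cell a small share of the data. In this section there is no additional constraint.

\subsection{Balanced partitions}
Recall that $L=\log(1+\sqrt\beta/n)$. For an integer $N\ge L$ put
\[
\eps=\frac LN\le1,\qquad \tau=\frac{n\eps}\beta,\qquad c=\frac1{1+6\eps},\qquad T(y)=\int_0^y\frac{\mathrm dt}{n+|t|}.
\]
Note that $T(\pm\sqrt\beta)=\pm L$. We write $\|\mu\|$ for the total mass of a measure $\mu$.

\begin{definition}
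Let $\mu$ be a finite measure on $[0,1]$. A partition is \emph{$(\mu,N)$-balanced} if
\begin{enumerate}
\item[(B1)] $\log w$ oscillates by at most $\eps$ on each cell;
\item[(B2)] $\delta_*\le\tau$;
\item[(B3)] each cell satisfies $\mu(I_i)\le\|\mu\|/N$ or $\delta_i\le\tau$.
\end{enumerate}
\end{definition}

These properties persist when nodes are added. The following lemma is proved in Appendix \ref{app:balanced}, where the nodes are given explicitly in terms of the quantiles of $\mu$.

\begin{lemma}\label{lem:balanced}
For every finite $\mu$ and every integer $N\ge L$ there is a $(\mu,N)$-balanced partition with at most $4N+1$ nodes. On any $(\mu,N)$-balanced partition the following hold.
\begin{enumerate}
\item[(i)] Every matched pair satisfies $\int|g-s|\,w^{-1}\dd\mu\le8\eps\|\mu\|$.
\item[(ii)] For every $g\in\G$ we have $X_{c\Av g}\ge0$ at all observations.
\end{enumerate}
\end{lemma}

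\subsection{An estimate in terms of volatility}
To a positive Borel function $Z$ of the observation we associate the measure
\[
\mu_Z=w\cdot\Big(\nu_F+\frac1n\sum_{k=1}^n\int\frac{|v_k-u_k|}{Z(\bu,\bv)}\,\boldsymbol\delta_{u_k}\dd\gamma\Big),
\]
where $\boldsymbol\delta_x$ is the unit mass at $x$. Suppose that $f,\tilde f\in\mathcal B$ and $X_{\tilde f}\ge\theta Z$ for a constant $0<\theta\le1$. Then $\log X_f\le\log X_{\tilde f}+|X_f-X_{\tilde f}|/(\theta Z)$. Integrating and using \eqref{eqn:F}, we obtain
\begin{equation}\label{eqn:compare}
\Psi(f)\le\Psi(\tilde f)+\frac1\theta\int\frac{|f-\tilde f|}w\dd\mu_Z .
\end{equation}
We first take for $Z$ the worst relative return $m$ from \eqref{eqn:longonly}.

\begin{theorem}\label{thm:balanced}
Suppose that Assumption \ref{ass:R} holds and that $\mu$ is a finite measure with $\mu\ge\mu_m$. If $N\ge L$ and the partition is $(\mu,N)$-balanced, then
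\[
|J-\hat J|\le14\|\mu\|\frac LN
\qquad\text{and}\qquad
J-\Psi(\Sm\hat s)\le22\|\mu\|\frac LN .
\]
\end{theorem}

\begin{proof}
We apply \eqref{eqn:compare} three times, with $Z=m$ and $\theta=1$. Taking $f=g^*$ and $\tilde f=0$ gives $J\le\|\mu\|$. By concavity, $\Psi(cg^*)\ge cJ\ge J-6\eps\|\mu\|$. Lemma \ref{lem:balanced}(ii) and \eqref{eqn:longonly} give $X_{c\Av g^*}\ge m$. So by Lemma \ref{lem:balanced}(i),
\[
\hat J\ge\Psi(c\Av g^*)\ge\Psi(cg^*)-8\eps\|\mu\|\ge J-14\eps\|\mu\| .
\]
Finally, $X_{\Sm\hat s}\ge m$ by Lemma \ref{lem:basic}(iv) and \eqref{eqn:longonly}. The pair $(\Sm\hat s,\hat s)$ is matched, so $J\ge\Psi(\Sm\hat s)\ge\hat J-8\eps\|\mu\|$. Both claims follow.
\end{proof}

For an empirical measure $\gamma$ the measure $\mu_m$ is finite and can be computed before optimizing. When returns are bounded, the capital distribution alone determines a good partition.

\begin{example}[Bounded returns]\label{ex:bounded}
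Let $0<\sigma\le\frac12$. Call an observation \emph{$\sigma$-bounded} if $|v_k-u_k|\le\sigma u_k$ for all $k$. For a probability measure $\rho$ on $\Delta_{n,\ge}$, let $\mathcal M(\rho,\sigma)$ be the set of input measures that are carried by $\sigma$-bounded observations and have first marginal $\rho$. Consider the growth rate objective with $\gamma\in\mathcal M(\rho,\sigma)$. Then $m\ge\frac12$, and $|v_k-u_k|\le\sigma(u_k\wedge(1-u_k))$ because the increments sum to zero. If $\bar\rho$ is the average of the $n$ coordinate laws of $\rho$, we may therefore take
\[
\mu(\mathrm dx)=2\sigma\,(x\wedge(1-x))\,w(x)\,\bar\rho(\mathrm dx).
\]
Since $\int x\dd\bar\rho=1/n$ and $(x\wedge(1-x))B(x)\le1$, we have $\|\mu\|\le4\sigma$. Given $d\ge4L+5$, put $N=\lfloor(d-1)/4\rfloor\ge\max\{L,d/8\}$. We obtain a single partition with at most $d$ nodes on which
\begin{equation}\label{eqn:bounded}
|J-\hat J|\le448\,\frac{\sigma L}d,\qquad J-\Psi(\Sm\hat s)\le704\,\frac{\sigma L}d
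\qquad\text{for all }\gamma\in\mathcal M(\rho,\sigma).
\end{equation}
\end{example}

\subsection{General input measures}
If some stocks nearly default, $\|\mu_m\|$ can be very large or infinite. We then replace $m$ by the return of a pilot portfolio, which we improve iteratively. Let $g_\circ=(b_++b_-)/6$, which lies in $\G$ by convexity. Fix an integer $N\ge4L$ and put $g_0=0$. For $j=0,1,\dots$ perform the following steps.
\begin{enumerate}
\item Let $p_j$ maximize $\Psi$ on the line segment from $g_j$ to $g_\circ$.
\item Form a $(\mu_{X_{p_j}},N)$-balanced partition with at most $4N+1$ nodes. Add at most $2N-1$ nodes so that $T\circ p_j$ oscillates by at most $\eps$ on each cell.
\item Solve Problem \ref{prob:disc} on this partition. Call the value $\hat J_j$ and the maximizer $\hat s^{(j)}$, and put $g_{j+1}=\frac78\Sm\hat s^{(j)}+\frac18p_j$.
\end{enumerate}
All $g_j$ and $p_j$ lie in $\G$. The measure in step (2) is finite by Lemma \ref{lem:basic}(iv). The extra nodes exist because $T\circ p_j$ is continuous and monotone with values in $[-L,L]$. We need two properties of the pilot, which are proved in Appendix \ref{app:pilot}.

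\begin{lemma}\label{lem:pilot}
In every round, $\|\mu_{X_{p_j}}\|\le8(1+A)$ and $X_{c\Av p_j}\ge\frac c2X_{p_j}$.
\end{lemma}

\begin{theorem}\label{thm:adaptive}
Suppose that Assumption \ref{ass:R} holds. Let $\gamma$ be any input measure and let $N\ge4L$. Every partition in the above procedure has at most $6N$ nodes, and for all $j\ge\log_4N$,
\[
\max\big\{|J-\hat J_j|,\ J-\Psi(g_j)\big\}\le2000\,(1+A)\frac LN .
\]
\end{theorem}

\begin{proof}
Put $E=(1+A)\eps$ and $\Gamma_j=J-\Psi(g_j)\ge0$. Fix $j$ and write $p=p_j$, so that $\Psi(p)\ge J-\Gamma_j$. We use \eqref{eqn:compare} with $Z=X_p$. By Lemmas \ref{lem:balanced}(i) and \ref{lem:pilot}, every matched pair satisfies $\int|g-s|\,w^{-1}\dd\mu_Z\le64E$.

Let $g=\frac78g^*+\frac18p\in\G$. By concavity $\Psi(g)\ge J-\Gamma_j/8$. Since $X_{cg}\ge cX_g$ and $|cg-g|\le6\eps w$, we have $\Psi(cg)\ge\Psi(g)-6E$. Lemmas \ref{lem:balanced}(ii) and \ref{lem:pilot} give
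\[
X_{c\Av g}=\tfrac78X_{c\Av g^*}+\tfrac18X_{c\Av p}\ge\tfrac c{16}X_p .
\]
Hence \eqref{eqn:compare} with $\theta=c/16$ yields $\Psi(cg)\le\Psi(c\Av g)+1024E\le\hat J_j+1024E$. Therefore
\begin{equation}\label{eqn:rec1}
J-\hat J_j\le\tfrac18\Gamma_j+1030E .
\end{equation}

Next let $f=\frac78\hat s^{(j)}+\frac18p\in\mathcal B$. We have $X_{g_{j+1}}\ge X_p/8$ and $f-g_{j+1}=\frac78(\hat s^{(j)}-\Sm\hat s^{(j)})$. Concavity and \eqref{eqn:compare} with $\theta=1/8$ give
\[
\tfrac78\hat J_j+\tfrac18(J-\Gamma_j)\le\Psi(f)\le\Psi(g_{j+1})+448E,
\]
that is,
\begin{equation}\label{eqn:rec2}
\Gamma_{j+1}+\tfrac78(\hat J_j-J)\le\tfrac18\Gamma_j+448E .
\end{equation}
Together, \eqref{eqn:rec1} and \eqref{eqn:rec2} imply $\Gamma_{j+1}\le\Gamma_j/4+1350E$. Thus $\Gamma_j\le4^{-j}\Gamma_0+1800E$.

It remains to bound $\Gamma_0=J$. We have $\log X_{g^*}\le\log(1+2\sqrt\beta/n)\le2L$ and $|g^*|/w\le\sqrt\beta/(n+\sqrt\beta)\le L$. So $\Gamma_0\le(2+A)L\le2NE$. If $4^j\ge N$, it follows that $\Gamma_j\le1802E$. Inserting this into \eqref{eqn:rec1} and \eqref{eqn:rec2} gives $|J-\hat J_j|\le1256E$.
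\end{proof}

\section{Lower bounds}\label{sec:lower}
Throughout this section we consider the growth rate objective. The examples rely on the fact that a step function earns nothing when market weight moves between stocks inside one cell.

\subsection{Partitions fixed in advance}

\begin{proposition}\label{prop:fixed}
Let $n\ge3$, $0<\sigma\le\frac12$ and $d\ge(\beta+\sqrt\beta)/8$. For every partition with at most $d$ nodes there is an input measure, carried by one $\sigma$-bounded observation, such that
\[
J-\hat J\ge\frac{\sigma\beta}{32\,nd}.
\]
\end{proposition}

\begin{proof}
There is an interval $[y,y']\subset(\frac14,\frac12)$ of length $1/(4d)$ that contains no node. Let two stocks have weights $y$ and $y'$, and let the others share the remaining weight equally. Obtain $\bv$ by moving weight $\sigma/4$ from the stock at $y'$ to the stock at $y$. Then $X_s=1$ for all $s\in\Gd$, so $\hat J=0$.

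Let $z=(y+y')/2$ and $g(x)=(\beta(z-x)\vee b_-(x))\wedge b_+(x)$. By Lemma \ref{lem:basic}, $g\in\G$. Since $\beta/(8d)\le1/(1+a)\le|b_\pm|$, we have $g(x)=\beta(z-x)$ on $[y,y']$. Hence $X_g=1+\sigma\beta/(16nd)$. The claim follows from $\log(1+t)\ge t/2$ on $[0,1]$.
\end{proof}

A uniform partition has $\delta=1/(d-1)$. So in this range of $n$ and $d$, no partition chosen without the data improves on the bound of Theorem \ref{thm:any} for uniform partitions by more than a universal factor.

\subsection{Partitions that depend on the data}
The following family of observations is constructed in Appendix \ref{app:hard}.

\begin{lemma}\label{lem:hard}
Let $n\ge5$, $\beta\ge1$, $0<\sigma\le\frac12$, and let $d\ge4L+5$ be an integer. There exist $\zeta\in[2^{-19}\sigma L/d,\,10^{-4}]$, a function $G\in\G$, disjoint closed intervals $Q_j\subset(0,1)$ and $\sigma$-bounded observations $(\bu^j,\bv^j)$, $1\le j\le4d$, such that $X^j_f:=X_f(\bu^j,\bv^j)$ has the following properties.
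\begin{enumerate}
\item[(a)] $X^j_f=1$ if $f$ is constant on $Q_j$.
\item[(b)] $X^j_g\le1+2\zeta$ for $g\in\G$. If in addition $g$ is convex or concave on $Q_j$, then $X_g^j\le1+\zeta$.
\item[(c)] $X^j_G\ge1+\frac{15}8\zeta$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge5$, $\beta\ge1$, $0<\sigma\le\frac12$, and let $d\ge4L+5$ be an integer. For the growth rate objective the following hold.
\begin{enumerate}
\item[(i)] With the infimum taken over partitions $\mathcal P$ with at most $d$ nodes,
\[
2^{-20}\,\frac{\sigma L}d\le\sup_\rho\ \inf_{\mathcal P}\ \sup_{\gamma\in\mathcal M(\rho,\sigma)}|J-\hat J|\le448\,\frac{\sigma L}d .
\]
\item[(ii)] There is an input measure, carried by $\sigma$-bounded observations, with the following property. If $g\in\G$ and $[0,1]$ can be divided into at most $d$ intervals on each of which $g$ is convex or concave, then $J-\Psi(g)\ge2^{-20}\sigma L/d$.
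\end{enumerate}
\end{theorem}

\begin{proof}
Take the objects of Lemma \ref{lem:hard}. Since $\zeta\le10^{-4}$, we have $\log X_G^j\ge\frac74\zeta$.

(i) The upper bound is \eqref{eqn:bounded}. For the lower bound let $\rho$ give mass $1/(4d)$ to each $\bu^j$, and fix a partition with at most $d$ nodes. At least $3d$ of the intervals $Q_j$ contain no node. Let $\gamma$ give mass $1/(4d)$ to $(\bu^j,\bv^j)$ for these $j$, and to $(\bu^j,\bu^j)$ for the others. Then $\gamma\in\mathcal M(\rho,\sigma)$, and $\hat J=0$ by (a). On the other hand, $J\ge\Psi(G)\ge\frac34\cdot\frac74\zeta\ge\zeta$.

(ii) Give mass $1/(4d)$ to each $(\bu^j,\bv^j)$, so that $J\ge\frac74\zeta$. A function $g$ as in the statement is convex or concave on at least $3d$ of the $Q_j$. By (b), $\Psi(g)\le\frac34\zeta+\frac14\cdot2\zeta=\frac54\zeta$. Thus $J-\Psi(g)\ge\zeta/2$.
\end{proof}

\begin{remark}
In part (ii) the intervals may depend on all of $\gamma$. It therefore applies to generating functions in $\mathcal E_\beta$ that are polynomial splines of a fixed degree with $O(d)$ free knots. It also applies to $\Sm s$. Indeed, orbits of $\Phi$ do not cross, so on each cell $\Sm s=(l\vee\chi)\wedge b_+$, where $l$ is a line of slope $-\beta$ and $\chi$ is an orbit between $b_-$ and $b_+$. Such an orbit is zero or of the form $1/(x-x_0)$. Since $l-\chi$ and $l-b_+$ are non-increasing, $\Sm s$ has at most three convex or concave pieces per cell. Applying (ii) with $3d$ in place of $d$, we see that no choice of partition improves the worst-case order of the second bound in \eqref{eqn:bounded}.
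\end{remark}

\section{Conclusion}\label{sec:conclusion}
The discretized problem of Campbell and Wong is first order accurate on every partition. In the ranges covered by our lower bounds, its worst-case error grows linearly with $\beta$ when the partition is fixed in advance, and logarithmically when the partition follows the data. Three questions remain.
\begin{enumerate}
\item[(i)] The only additional constraint treated here is the monotone weight constraint, and only in Theorem \ref{thm:any}. It would be useful to include constraints in Section \ref{sec:adapted}.
\item[(ii)] Our lower bounds concern the worst input measure for a given $d$, and do not exclude faster convergence for a fixed regular measure. For partitions that depend on all of $\gamma$, they concern the recovered generating function rather than the number $\hat J$.
\item[(iii)] We have not optimized the universal constants or tested the refinement procedure on market data. In particular, we do not know whether a bounded number of rounds suffices in Theorem \ref{thm:adaptive}.
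\end{enumerate}

\appendix
\section*{Appendix}
\stepcounter{section}

\subsection{Lemma \ref{lem:basic}}\label{app:basic}
We use the standard comparison principle: if $h$ is Lipschitz on $[x,y]$ and $h'\le-q(h)$ almost everywhere, then
\begin{equation}\label{eqn:ode}
h(y)\le\Phi_{y-x}(h(x)).
\end{equation}
It follows from Gronwall's inequality applied to $t\mapsto(h(t)-\Phi_{t-x}(h(x)))^+$. Because each $\Phi_t$ is increasing, \eqref{eqn:ode} remains true for piecewise Lipschitz $h$ with finitely many downward jumps.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) Almost everywhere, a maximum or minimum of two Lipschitz functions shares its value and its derivative with one of them. This proves the first claim. If $g=\ell'$ is Lipschitz, then $(e^\ell)''=e^\ell(g'+g^2)$ almost everywhere. So $g\in\G$ if and only if $-\beta\le g'\le-g^2$. These inequalities force $g^2\le\beta$, and $q(g)=g^2$ for $g\in\mathcal B$. Hence $\G=\mathcal K\cap\mathcal B$.

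(ii) This is \eqref{eqn:ode}.

(iii) We have $b_\pm'=-b_\pm^2\ge-\beta$, so $b_\pm\in\G$. Also $b_+(x)=\Phi_x(\sqrt\beta)$ and $b_-(x)=\Phi_{x-1}(-\sqrt\beta)$. Now apply (ii) on $[0,x]$ and on $[x,1]$.

(iv) By (iii), each $t_k=g(u_k)(v_k-u_k)$ satisfies $1+t_k\ge a/(1+a)$. In particular $|t_k|\le2+t_k$. Average both inequalities over $k$.

(v) The decreasing rearrangement of $B$ is $t\mapsto1/(a+t/2)$. So the integral of $w$ over an interval of length $t$ is at most $nt+2\log(1+t/(2a))$. The lengths $|v_k-u_k|$ have average at most $2/n$. By Jensen's inequality, the average of the corresponding integrals is at most $2+2L$.
\end{proof}

\subsection{Proposition \ref{prop:match}}\label{app:match}
\begin{proof}[Proof of Proposition \ref{prop:match}]
(i) If $g=\ell'$, then $s=\Av g$ corresponds to the vector $\ell_i=\ell(x_i)$, so (D1) holds. Since $g$ is $\beta$-Lipschitz, $|g(x)-s_i|\le\beta\delta_i/2$ on $I_i$. Comparing $s_i$ and $s_{i+1}$ with $g(x_{i+1})$ gives (D2), and $|g|\le\sqrt\beta$ gives (D3). The pair is matched because $g$ is non-increasing.

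(ii) Each $\psi_i$ lies in $\mathcal K$, and hence so do $\psi=\max_i\psi_i$ and $\Sm s$. As $b_-\le\Sm s\le b_+$, we have $\Sm s\in\G$. It now suffices to prove
\begin{gather}
\psi(x_{j+1})\le s_j\le\psi(x_j)\qquad(1\le j\le d-1),\label{eqn:bracket}\\
b_--\beta\delta_{d-1}\le\psi\le b_++\beta\delta_1,\label{eqn:clip}
\end{gather}
since \eqref{eqn:clip} implies $|\Sm s-\psi|\le\beta\delta_*$.

The second inequality in \eqref{eqn:bracket} holds because $\psi_j(x_j)=s_j$. For the first we show that $\psi_i(x_{j+1})\le s_j$ for every $i$. If $i\le j$, summing (D2) bounds $s_i-s_j$ by $\beta$ times the distance between the midpoints of $I_i$ and $I_j$. That distance is at most $x_{j+1}-x_i$, so
\[
\psi_i(x_{j+1})=s_i-\beta(x_{j+1}-x_i)\le s_j .
\]
If $i>j$, consider $h=\phi'/\phi$, with $\phi$ as in (D1). Inside each cell $h'=-h^2\le-q(h)$, and the jumps of $h$ are downward because $\phi$ is concave. By the mean value theorem for $\log\phi$, each cell $I_k$ has an interior point $\xi_k$ with $h(\xi_k)=s_k$. Since $\xi_i-\xi_j\ge x_i-x_{j+1}\ge0$, \eqref{eqn:ode} gives
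\[
s_i\le\Phi_{\xi_i-\xi_j}(s_j)\le\Phi_{x_i-x_{j+1}}(s_j).
\]
Applying the increasing map $\Phi_{x_{j+1}-x_i}$ yields $\psi_i(x_{j+1})\le s_j$. This proves \eqref{eqn:bracket}.

By \eqref{eqn:bracket} and (D3), $\psi(x_2)\le\sqrt\beta$. For $x\ge x_2=\delta_1$, Lemma \ref{lem:basic}(ii) gives $\psi(x)\le b_+(x-\delta_1)\le b_+(x)+\beta\delta_1$. For $x\le x_2$ we use that $\psi$ and $b_+$ are $\beta$-Lipschitz:
\[
\psi(x)\le\sqrt\beta+\beta(\delta_1-x)\le b_+(x)+\beta\delta_1 .
\]
Likewise $\psi(x_{d-1})\ge-\sqrt\beta$. This gives $\psi(x)\ge b_-(x+\delta_{d-1})$ for $x\le x_{d-1}$, and $\psi(x)\ge-\sqrt\beta-\beta(x-x_{d-1})$ for $x\ge x_{d-1}$. Both lower bounds are at least $b_-(x)-\beta\delta_{d-1}$, which proves \eqref{eqn:clip}.
\end{proof}

\subsection{Lemma \ref{lem:mono}}\label{app:mono}
\begin{proof}[Proof of Lemma \ref{lem:mono}]
Let $g\in\G^\uparrow$ and $s=\Av g$. For $i\ge2$, the number $\bar x_is_i$ is the average over $I_i$, with respect to $\mathrm dx/x$, of the non-negative and non-decreasing function $xg(x)$. Since $\bar x_1s_1=0$, we have $s\in\Gd^\uparrow$.

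Now let $s\in\Gd^\uparrow$. Then $s_i\ge0$ for $i\ge2$, and $s_1\ge s_2$. Therefore
\begin{equation}\label{eqn:mono}
0\le x_is_i\le\bar x_is_i\le\bar x_js_j\le x_{j+1}s_j,\qquad i\le j .
\end{equation}
Put $g=\Sm s$ and $\tilde g=\Sm^\uparrow s$. On $(0,1]$ the function $\tilde g$ is locally Lipschitz and $\tilde g\ge g$. Suppose $\tilde g(x)>g(x)$, and let $z<x$ attain the maximum in the definition of $\tilde g(x)$. Its value $C=zg(z)$ satisfies $0\le C\le zb_+(z)\le1$. For $z<y\le x$ we have
\[
y\,(g(z)-\beta(y-z))\le yg(y)\le zg(z),
\]
so $g(z)\le\beta y$. Letting $y\downarrow z$ gives $g(z)\le\beta z$, and hence $C\le\beta x^2$. Near $x$ we have $\tilde g(y)=C/y$, and so $-\beta\le\tilde g'(x)\le-\tilde g(x)^2$. On the set $\{\tilde g=g\}$ the derivatives of $\tilde g$ and $g$ agree almost everywhere. Thus $\tilde g$ is $\beta$-Lipschitz and extends to an element of $\G$. It lies in $\G^\uparrow$ by construction.

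Let $0<x\in I_j$. By \eqref{eqn:local}, we only need an upper bound for $\tilde g(x)$ when $\tilde g(x)>g(x)$. Take $z$ as above, with $z\in I_i$ and $i\le j$. If $z=0$, then $\tilde g(x)=0\le s_j$. Otherwise $0\le g(z)\le\beta x$, and
\[
\frac zx-\frac{x_i}{x_{j+1}}\le\frac zx-\frac{z-\delta}{x+\delta}\le\frac{2\delta}x .
\]
Using \eqref{eqn:local} and \eqref{eqn:mono}, we conclude that
\[
\tilde g(x)=\frac zxg(z)\le\frac{x_i}{x_{j+1}}(s_i+2\beta\delta)+2\beta\delta\le s_j+4\beta\delta .
\]
The estimate at $x=0$ follows by continuity.
\end{proof}

\subsection{Lemma \ref{lem:balanced}}\label{app:balanced}
\begin{proof}[Proof of Lemma \ref{lem:balanced}]
Start with the nodes $0$, $\frac12$, $1$, $\tau\wedge\frac12$ and $1-(\tau\wedge\frac12)$, which give (B2). On each half of $[0,1]$ the function $\log w$ is continuous and monotone, and varies by less than $L$. So $N-1$ nodes in each half give (B1). For $1\le j\le N-1$ let
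\[
y_j=\min\{y\in[0,1]:\mu([0,y])\ge j\|\mu\|/N\},
\]
and add those of the points $y_j\pm\tau/2$ that lie in $[0,1]$. A cell that contains some $y_j$ has length at most $\tau$. Any other cell lies in a component of $[0,1]\setminus\{y_1,\dots,y_{N-1}\}$, and so has mass at most $\|\mu\|/N$. This gives (B3) with at most $5+4(N-1)=4N+1$ nodes.

(i) Let $o_i=g(x_i)-g(x_{i+1})$ and $t_i=T(g(x_i))-T(g(x_{i+1}))\ge0$, so that $\sum_it_i\le2L$. For $x\in I_i$, \eqref{eqn:local} and (B2) give
\[
|g(x)-s_i|\le o_i+n\eps\le o_i+\eps w(x).
\]
If $\delta_i\le\tau$, then $o_i\le\beta\tau\le\eps w(x)$. On every cell, $|g|\le B$ and (B1) give $o_i\le t_i\max_{I_i}w\le e\,t_iw(x)$. Hence, by (B3),
\[
\int\frac{|g-s|}w\dd\mu\le2\eps\|\mu\|+e\sum_{i:\,\delta_i>\tau}t_i\,\mu(I_i)\le(2+2e)\eps\|\mu\|\le8\eps\|\mu\| .
\]

(ii) Away from $\frac12$ we have
\[
\big|(\log(n+|b_\pm|))'\big|=\frac{b_\pm^2}{n+|b_\pm|}\le\frac{B^2}{n+B}=|(\log w)'| .
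\]
Since $\log w$ is monotone on each cell, $\log(n+|b_\pm|)$ oscillates by at most $\eps$ there. Let $s=\Av g$. From $b_-(x_{i+1})\le s_i\le b_+(x_i)$ and $e^\eps-1\le2\eps$ we get
\[
b_--2\eps(n+|b_-|)\le s\le b_++2\eps(n+b_+).
\]
Also $b_+(x)(x-y)\le1$ for $0\le y\le x$, and $|b_-(x)|(y-x)\le1$ for $x\le y\le1$. In both cases,
\[
1+s(x)(y-x)\ge-2\eps\,(n|y-x|+1).
\]
Averaging over $(x,y)=(u_k,v_k)$ gives $X_s\ge-6\eps$. By \eqref{eqn:shrink}, $X_{cs}\ge0$.
\end{proof}

\subsection{Lemma \ref{lem:pilot}}\label{app:pilot}
\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Write $p=p_j$. Since $w\le n+b_++|b_-|$, Lemma \ref{lem:basic}(iv) gives
\begin{equation}\label{eqn:dominate}
\frac1n\sum_kw(u_k)|v_k-u_k|\le4+X_{b_+}+X_{b_-}=6X_{g_\circ}.
\end{equation}
By the choice of $p$ and \eqref{eqn:F}, for $0<t\le1$ we have
\begin{align*}
0&\ge\Psi(p+t(g_\circ-p))-\Psi(p)\\
&\ge\int\log\Big(1+t\Big(\frac{X_{g_\circ}}{X_p}-1\Big)\Big)\dd\gamma-t\int|g_\circ-p|\dd\nu_F .
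\end{align*}
The ratio $X_{g_\circ}/X_p$ is bounded. Also $|g_\circ-p|\le\frac76w$, because $b_+$ and $b_-$ have opposite signs. Dividing by $t$ and letting $t\downarrow0$, we find $\int X_{g_\circ}/X_p\dd\gamma\le1+\frac76A$. With \eqref{eqn:dominate}, this gives $\|\mu_{X_p}\|\le A+6+7A\le8(1+A)$.

For the second claim, note that $(T^{-1})'(t)=ne^{|t|}$ and $n+|y|=ne^{|T(y)|}$. Since $T\circ p$ oscillates by at most $\eps$ on each cell, any two points $x,y$ of one cell satisfy
\[
|p(y)-p(x)|\le(e^\eps-1)(n+|p(x)|).
\]
Thus $|\Av p-p|\le2\eps(n+|p|)$. By Lemma \ref{lem:basic}(iv) and $\eps\le\frac14$,
\[
X_{\Av p}\ge X_p-2\eps(3+X_p)\ge\tfrac12X_p-6\eps .
\]
The claim now follows from \eqref{eqn:shrink}.
\end{proof}

\subsection{Lemma \ref{lem:hard}}\label{app:hard}
\begin{proof}[Proof of Lemma \ref{lem:hard}]
We first fix the scales. Let
\[
M=\min\Big\{\Big\lfloor\frac{n-1}4\Big\rfloor,\lfloor\sqrt\beta\rfloor\Big\}\ge1,\qquad H=\log\frac{2\sqrt\beta}M\ge\log2,\qquad\omega=\frac H{4d}.
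\]
If $M=\lfloor\sqrt\beta\rfloor$, then $M/n\ge\sqrt\beta/(2n)\ge L/2$ and $H\le\log4$. Otherwise $n/8\le M\le n/4$. In that case $e^H\ge\max\{2,8\sqrt\beta/n\}\ge e^L$ and $H\le L+\log16$. In both cases
\begin{equation}\label{eqn:scales}
\frac{MH}n\ge\frac L8\qquad\text{and}\qquad\omega\le1 .
\end{equation}
Put $y_j=\frac a8e^{j\omega}$ for $0\le j\le4d$, so that $y_{4d}=1/(4M)$. For $1\le j\le4d$ define
\[
r_j=b_+(y_{j-1})-b_+(y_j),\qquad h_j=\frac{r_j}{32\beta},\qquad t_j=\frac{\sigma\omega}{500\,r_j}.
\]
Let $z_{j,l}=y_{j-1}+(l+1)h_j$ for $l=0,1,2,3$, and $Q_j=[z_{j,0},z_{j,3}]$. Since $r_j\le\beta(y_j-y_{j-1})$, we have $Q_j\subset(y_{j-1},y_j)$. Moreover,
\[
y_{j-1}r_j=\frac{y_{j-1}}{a+y_{j-1}}\cdot\frac{y_j}{a+y_j}\,(1-e^{-\omega})\ge\frac\omega{162},
\]
so $3t_j\le\sigma y_{j-1}$.

Let $\bu^j$ have $M$ coordinates equal to each of $z_{j,0},\dots,z_{j,3}$. These sum to less than one. The other $n-4M\ge1$ coordinates share the remainder equally, and all coordinates are then ranked. Obtain $\bv^j$ by adding $t_j$, $-3t_j$, $3t_j$ and $-t_j$ to the coordinates of the four groups respectively. This observation is $\sigma$-bounded. With $o_l=f(z_{j,l-1})-f(z_{j,l})$ we have
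\[
X^j_f=1+\zeta\,\frac{o_1-2o_2+o_3}{\beta h_j},\qquad\zeta:=\frac{Mt_j\beta h_j}n=\frac{\sigma M\omega}{16000\,n}.
\]
By \eqref{eqn:scales}, $\sigma L/(512000\,d)\le\zeta\le10^{-4}$, so $\zeta$ is in the stated range. Property (a) is immediate. For $f\in\G$ each $o_l$ lies in $[0,\beta h_j]$. If $f$ is also convex or concave on $Q_j$, then $o_2$ lies between $o_1$ and $o_3$, and so $o_1-2o_2+o_3\le|o_1-o_3|\le\beta h_j$. This proves (b).

To construct $G$, let $U=\bigcup_j\big([z_{j,0},z_{j,1}]\cup[z_{j,2},z_{j,3}]\big)$. Put $\vartheta=\beta$ on $U$ and $\vartheta=b_+^2/16$ elsewhere, and define
\[
G(x)=\frac{b_+(1)}{16}+\int_x^1\vartheta(y)\dd y\le\frac{b_+(x)}{16}+\beta\,\mathrm{Leb}(U\cap[x,1]).
\]
For $x\in[y_{j-1},y_j]$ the last term is at most
\[
\sum_{i\ge j}\frac{r_i}{16}\le\frac{b_+(y_{j-1})}{16}\le\frac{e^\omega}{16}\,b_+(x)\le\frac3{16}\,b_+(x).
\]
For $x<y_0$ it is at most $b_+(x)/16$, and for $x>y_{4d}$ it vanishes. Hence $0<G\le b_+/4$ and $G^2\le b_+^2/16\le\vartheta\le\beta$. As $G'=-\vartheta$ almost everywhere, Lemma \ref{lem:basic}(i) shows that $G\in\G$. For $f=G$ we have $o_1=o_3=\beta h_j$ and $o_2\le\beta h_j/16$, which gives (c).
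\end{proof}

\end{document}
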